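# Provably Optimal Offline-to-Online Value Adaptation without Retaining Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when offline data are replaced by a pretrained $Q$-function before online reinforcement learning begins. In linear MDPs, under any profile of partial single-policy coverage, nothing is lost in the minimax sense, up to logarithmic factors and an additive term polynomial in the dimension $d$ and horizon $H$. For example, suppose the optimal policy takes $\sigma\le1$ uncovered steps on average. Then the optimal regret over $K$ episodes is of order $\sqrt{\sigma H^3d^2K}$, whether the learner keeps the dataset or one pessimistic $Q$-function. A learner that keeps only a deterministic policy can do no better than deploying it unchanged or learning from scratch. The upper bound follows from a guarantee for arbitrary reference functions under general function approximation. It depends on the clipped Bellman residual of the reference and needs no separation condition.

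## 1 Introduction

Offline-to-online reinforcement learning (RL) pretrains an agent on logged data and then improves it by interaction. Methods differ in what they carry between the two phases. Hybrid RL keeps the data (Song et al., 2023; Li et al., 2023). Other methods keep only a critic or an actor, and experiments have questioned the need for both the data (Zhou et al., 2024) and the critic (Dong et al., 2026).

Li and Zhang (2026) formalized *value adaptation*, in which the online learner receives only a function $Q_{\rm ref}$. They obtain a speedup under two conditions. Each error $|Q_{\rm ref}-Q^\star|$ must be zero or at least $\beta$, and at every stage every policy must meet an error with probability at most $\rho<1$.

These conditions do not describe pessimistic pretraining, whose errors propagate back to the start. With a fixed initial state, $\rho<1$ forces $Q_{\rm ref}$ to be exact there. If the reference is also pessimistic (Definition 5.1), its greedy policy is then already optimal. This leaves a basic question open:

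> *Can a pretrained value function replace the offline data?*

We answer it in the minimax sense. Our contributions are as follows.

- We propose Toll-LSVI, an adaptation algorithm for an arbitrary $Q_{\rm ref}$ under general function approximation. Its regret is controlled by the Bellman residual of $Q_{\rm ref}$, clipped at a level $\lambda$ (Theorem 6.2).
- We combine it with pessimistic pretraining (Theorem 6.4). For linear MDPs we prove a matching lower bound for every coverage profile, valid for algorithms that keep all the data (Theorem 4.2).
- We prove that a deterministic policy cannot replace the value function, however it is pretrained (Theorem 4.3).

The table gives the resulting rates for linear MDPs with known rewards, when the optimal policy takes $\sigma\le1$ uncovered steps in expectation. It omits logarithms and additive $\mathrm{poly}(d,H)$ terms.

| Kept from pretraining | Minimax regret |
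|---|---|
| The dataset | $\sqrt{\sigma H^3d^2K}$ |
| One pessimistic $Q$-function | $\sqrt{\sigma H^3d^2K}$ |
| One deterministic policy | $\min\{\sigma HK,\sqrt{H^3d^2K}\}$ |

## 2 Related Works

**Hybrid RL.** Xie et al. (2021) showed that, under single-policy concentrability, access to a reference policy does not improve on the better of the offline and online rates. Li et al. (2023) introduced partial single-policy coverage and showed that, in tabular MDPs, the online sample size can scale with the uncovered mass. Theirs is the closest result to Theorem 6.4, and it reuses the data. Other hybrid guarantees, including for function approximation, also keep the data (Wagenmaker and Pacchiano, 2023; Tan and Xu, 2024; Tan et al., 2024; Huang et al., 2025). We know of no published tight rate for partial single-policy coverage in linear MDPs, even with the data retained.

**Adaptation from Value Functions.** Besides Li and Zhang (2026), Golowich and Moitra (2022) study tabular $Q$-learning with advice. Reboul and Halconruy (2025) discard the data and keep upper and lower value envelopes. Their end-to-end bound is tabular and assumes full coverage. Qu et al. (2024) study tabular transfer under a separated shift in the dynamics.

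**Techniques.** Our pretraining step is pessimistic value iteration (Jin et al., 2021). Variance-weighted regression with monotone estimates and rare updates comes from Agarwal et al. (2023), He et al. (2023) and Zhao et al. (2024). We also use potential shaping (Ng et al., 1999), the reference-advantage split (Zhang et al., 2020) and soft thresholding (Donoho and Johnstone, 1994). Biasing exploration toward favored comparators appears in Lattimore (2015). The new step is to threshold the Bellman residual and to use the resulting bias to pay for the learner's estimation errors.

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, finitely many actions, kernels $P_h$, a fixed initial state $s_1$, and rewards $R_h\in[0,1]$ with means $r_h$. We write $z=(s,a)$. The mean and variance of $V(s')$ under $P_h(\cdot|z)$ are $P_hV(z)$ and $\mathbb V_hV(z)$. The value of a policy from $s_1$ is $J(\pi)$. A learner that plays $\pi^1,\dots,\pi^K$ has
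$$\mathrm{Regret}_\pi(K)=\sum_{k=1}^K\big(J(\pi)-J(\pi^k)\big),\qquad \mathrm{Regret}(K)=\max_\pi\mathrm{Regret}_\pi(K).$$
We write $x^+$ and $x^-$ for positive and negative parts, and $[x]_l^u$ for clipping to $[l,u]$. The offline dataset has at most $N$ samples per stage. The notation $\widetilde O$ hides logarithms of $d,H,K,N$ and $1/\delta$.

**RL with General Function Approximation.** The learner has classes $\mathcal F_h$ of functions from state-action pairs to $[-1,1]$. For a weighted list $\mathcal Z=(z_i,v_i)_i$, define
$$\|f\|_{\mathcal Z}^2=\sum_i\frac{f(z_i)^2}{v_i},\qquad D_h^2(z;\mathcal Z)=\sup_{f,f'\in\mathcal F_h}\frac{(f(z)-f'(z))^2}{16+\|f-f'\|_{\mathcal Z}^2}\le\frac14 .$$
All lists have length at most $K+N$ and weights $v_i\ge1/K$. An unweighted list has $v_i=1$.

**Definition 3.1 (Generalized eluder dimension; Agarwal et al., 2023).** Let $d_{\mathcal F}\ge1$ be an upper bound, over all stages and lists, on $\sum_i\min\{1,D_h^2(z_i;\mathcal Z_{<i})/v_i\}$.

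**Assumption 3.2 (Bonus oracle and covers).** There is a fixed class of $\mathcal N_{\mathcal B}$ functions from which an oracle, given $h$ and $\mathcal Z$, returns $\bar D$ with $D_h(\cdot;\mathcal Z)\le\bar D\le2D_h(\cdot;\mathcal Z)$. Each $\mathcal F_h$ contains a fixed sup-norm cover of size at most $\mathcal N_{\mathcal F}$ at scale $\kappa=1/(4K(K+N))$.

All regressions are over these covers. We set $\ell=\log(e\mathcal N_{\mathcal F})$.

**Remark 3.3 (Linear MDPs).** In a linear MDP, $r_h$ and $P_hV$, for $|V|\le1$, are linear in known features with $\|\phi\|_2\le1$, with coefficient norm at most $\sqrt d$. Let $\mathcal F_h$ consist of the $[-1,1]$-valued linear functions with this norm bound.

If $\Sigma$ is the weighted Gram matrix, then $D_h^2\le\phi^\top(\Sigma+4I/d)^{-1}\phi$. The elliptical potential lemma gives $d_{\mathcal F}=\widetilde O(d)$. Rounding $\Sigma$ to within $1/d$ in operator norm changes the denominator of $D_h^2$ by a factor in $[3/4,5/4]$, so $\log\mathcal N_{\mathcal B}=\widetilde O(d^2)$. Since $\log\mathcal N_{\mathcal F}=\widetilde O(d)$, we take $\ell=d$ in statements about linear MDPs.

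## 4 Discarding the Offline Data: Setup and Hardness

At each stage $h$, the dataset has a fixed list $\mathcal D_h$ of state-action pairs. Each entry comes with an independently drawn reward and next state. Independent trajectories fit this model if we split them into $H$ groups, keep the stage-$h$ transitions of group $h$, and condition on the retained pairs.

**Definition 4.1 (Coverage profile).** The offline uncertainty is $u_h(z)=H\sqrt\ell\,D_h(z;\mathcal D_h)$. The coverage profile of $\pi$ is
$$\Upsilon_\pi(\lambda)=\mathbb E_\pi\sum_{h=1}^H\min\{u_h(z_h),\lambda\}.$$
A *profile* is any positive nondecreasing function $\Upsilon$ on $(0,\infty)$ such that $\Upsilon(\lambda)/\lambda$ is nonincreasing. An instance is *$\Upsilon$-covered* if some optimal policy satisfies $\Upsilon_{\pi^\star}(\lambda)\le\Upsilon(\lambda)$ for all $\lambda\ge1/K$.

Without clipping, $\Upsilon_{\pi^\star}$ is the usual error bound of pessimistic offline RL. With clipping, it also records how that error is distributed. The profile $\Upsilon(\lambda)=\epsilon_{\rm off}+\sigma\lambda$ allows $\sigma$ uncovered steps in expectation and total uncertainty $\epsilon_{\rm off}$ on the remaining steps.

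For linear MDPs, define
$$\mathcal R(\Upsilon)=\inf_{\lambda>0}\Big\{K\Upsilon(\lambda)+\frac{H^3d^2}{\lambda}\Big\}.$$

**Theorem 4.2 (Lower bound with the data retained).** Let $H\ge6$ and $d\ge12$. Let $\Upsilon$ be a profile with $\min\{\mathcal R(\Upsilon),\sqrt{H^3d^2K}\}\ge2H^2d^2$. Every algorithm with full access to the dataset has
$$\mathbb E\,\mathrm{Regret}(K)=\Omega\Big(\min\big\{\mathcal R(\Upsilon),\sqrt{H^3d^2K}\big\}\Big)$$
on some $\Upsilon$-covered $d$-dimensional linear MDP with known rewards and $N=\mathrm{poly}(d,H,K)$.

**Theorem 4.3 (Lower bound with a policy retained).** Let $H\ge6$, $d\ge12$, $\sigma\in[1/K,1]$ and $c_0\ge6$. There is a finite family of six-state, $d$-dimensional linear MDPs with at most $2^d$ actions, known rewards and $N=\mathrm{poly}(d,H,K)$, all $\Upsilon$-covered for $\Upsilon(\lambda)=\sigma\lambda$, with the following property. If the online learner receives any summary of the dataset of at most $c_0Hd$ bits, then on some member of the family
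$$\mathbb E\,\mathrm{Regret}(K)\ge c\,\min\big\{\sigma HK,\sqrt{H^3d^2K}\big\},$$
where $c>0$ depends only on $c_0$. In particular, this holds when the summary is a deterministic policy.

**Remark 4.4.** For linear MDPs with known rewards, He et al. (2023) achieve regret $\widetilde O(\sqrt{H^3d^2K}+\mathrm{poly}(d,H))$ without offline data. Thus the data cannot improve the minimax rate when $\mathcal R(\Upsilon)\ge\sqrt{H^3d^2K}$. The other term in Theorem 4.3, $\sigma HK$, is attained up to logarithms and lower-order terms by deploying the greedy policy of our pretrained function, by (1) and (2) below.

## 5 Offline-to-Online Adaptation with Clipped Bellman Residuals

### 5.1 Quantifying the Imperfection of $Q_{\rm ref}$

Let $Q_{\rm ref}$ take values in $[0,H]$. Set $V_{{\rm ref},h}=\max_aQ_{{\rm ref},h}(\cdot,a)$ and $V_{{\rm ref},H+1}=0$, and let $\pi_{\rm ref}$ be greedy. Define the Bellman residual and the reference gap by
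$$b_h=r_h+P_hV_{{\rm ref},h+1}-Q_{{\rm ref},h},\qquad g_h(s,a)=V_{{\rm ref},h}(s)-Q_{{\rm ref},h}(s,a)\ge0 .$$
The learner knows $g$ but not $b$. Telescoping gives, for every policy,
$$J(\pi)=V_{{\rm ref},1}(s_1)+\mathbb E_\pi\sum_h(b_h-g_h)(z_h).\tag{1}$$

**Definition 5.1 (Clipped residuals).** For $\lambda>0$, let
$$\Phi_\pi(\lambda)=\mathbb E_\pi\sum_h\min\{b_h^+(z_h),\lambda\},\qquad \Psi(\lambda)=\sup_\pi\mathbb E_\pi\sum_h\min\{b_h^-(z_h),\lambda\}.$$
The reference is *pessimistic* if $b\ge0$. In that case $\Psi=0$, and $J(\pi_{\rm ref})\ge V_{{\rm ref},1}(s_1)$ by (1).

Unlike value errors, residuals stay where they arise.

**Example 5.2 (Missing coverage).** Suppose pretraining performs exact backups on a covered set and assigns zero elsewhere. Then $b\ge0$, and $b=0$ on the covered set, although $Q_{\rm ref}$ may be wrong at every covered pair that leads out of it. A policy with $\sigma$ expected uncovered steps has $\Phi_\pi(\lambda)\le\sigma\lambda$.

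**Example 5.3 (Environment shift).** Suppose $Q_{\rm ref}$ is optimal for a source MDP that agrees with the target outside an unknown set. If every policy visits that set at most $\sigma$ times in expectation, then $\Phi_\pi(\lambda)$ and $\Psi(\lambda)$ are at most $\sigma\lambda$. The shift may have any magnitude.

### 5.2 Proposed Algorithm

Toll-LSVI learns the MDP in which every step is charged the toll $[b_h]_{-\lambda}^{\lambda}$. In (1), this replaces $b_h$ by its soft threshold
$$S_\lambda(b_h)=b_h-[b_h]_{-\lambda}^\lambda .$$
Where the residual is well below $\lambda$, a rough estimate already determines $S_\lambda(b_h)=0$ exactly. One regression estimates the residual. A second, variance-weighted regression propagates the correction to $V_{\rm ref}$.

The parameters are
$$\iota=\log(40HK\mathcal N_{\mathcal F}^2/\delta),\qquad \alpha=30\sqrt\iota,\qquad \gamma=\iota+1+34Hd_{\mathcal F}\log(\mathcal N_{\mathcal F}\mathcal N_{\mathcal B})\ge4 .$$

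**Algorithm 1: Toll-LSVI**

*Initialization.* Divide the rewards, $Q_{\rm ref}$ and $\lambda$ by $4H$. Then replace $\lambda$ by $\min\{\lambda,1/(\gamma H)\}$. Set $\hat A_h\equiv\frac12$, $\check A_h\equiv-\frac12$ and $\hat U_{H+1}=\check U_{H+1}=0$.

*At the start of each epoch,* for $h=H,\dots,1$, use all stored stage-$h$ transitions as follows.

1. Fit $f^0_h$ to $R+V_{{\rm ref},h+1}(s')$ by unweighted least squares. Get $\bar D_h^0$ for the unweighted list. Set $\hat b_h=f_h^0-Q_{{\rm ref},h}$ and $\Gamma_h^0=\alpha\bar D_h^0+1/K$.
2. Fit $\hat f_h,\check f_h,\tilde f_h$ to $\hat U_{h+1}(s'),\check U_{h+1}(s'),\hat U_{h+1}(s')^2$, dividing each squared error by its stored weight. Get $\bar D_h$ for the weighted list. Set $\Gamma_h=\alpha\bar D_h+1/K$.
3. Update
$$\hat A_h\leftarrow\min\{\hat A_h,\,-g_h+S_\lambda(\hat b_h+\Gamma_h^0)+\hat f_h+\Gamma_h\},$$
$$\check A_h\leftarrow\max\{\check A_h,\,-g_h+S_\lambda(\hat b_h-\Gamma_h^0)+\check f_h-\Gamma_h\}.$$
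4. Set $\hat U_h=[\max_a\hat A_h]_{-1/2}^{1/2}$ and $\check U_h=[\max_a\check A_h]_{-1/2}^{1/2}$.
5. Set $v_h=(\tilde f_h-\hat f_h^2)^++\gamma\big((\hat f_h-\check f_h)^++3\Gamma_h\big)$ and $x_h=(\bar D_h^0)^2+\bar D_h^2/v_h$.

*During the epoch,* act greedily with respect to $\hat A$ and store each transition with weight $v_h(z_h)$. End the epoch after the first episode at which, for some $h$, the sum of $x_h(z_h)$ over the epoch is at least one.

## 6 Theoretical Analysis

**Assumption 6.1 (Bellman completeness).** The class $\mathcal F_h$ contains $(r_h+P_hV)/(4H)$ for all $V:\mathcal S\to[0,H]$, and $P_hV$ for all $V:\mathcal S\to[-1,1]$.

Linear MDPs satisfy this assumption. Compared with Li and Zhang (2026), we also require reward-free backups, and we use the weighted forms of the eluder dimension and the oracle.

### 6.1 Arbitrary References

Let $C_0=70\alpha^2\big(32Hd_{\mathcal F}+4H\log(2/\delta)\big)$, and set
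$$C_{\mathcal F}=16H^2C_0=\widetilde O(H^3d_{\mathcal F}\ell),\qquad B_{\mathcal F}=\gamma C_{\mathcal F}/4 .$$
In linear MDPs, $C_{\mathcal F}=\widetilde O(H^3d^2)$ and $B_{\mathcal F}=\widetilde O(H^4d^5)$.

**Theorem 6.2.** Suppose Assumptions 3.2 and 6.1 hold. For any $Q_{\rm ref}$ and $\lambda>0$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all policies $\pi$,
$$\mathrm{Regret}_\pi(K)\le K\Phi_\pi(\lambda)+3K\Psi(\lambda)+\frac{C_{\mathcal F}}{\lambda}+B_{\mathcal F}.$$

In Examples 5.2 and 5.3, tuning $\lambda$ gives regret $O(\sqrt{\sigma C_{\mathcal F}K}+B_{\mathcal F})$. The learner does not need to know where the reference is wrong. The term $\Psi$ cannot be dropped (Remark B.2).

If the goal is a good final policy, no tuning is needed.

**Corollary 6.3.** Under the same assumptions, suppose $Q_{\rm ref}$ is pessimistic. Let $M=\lceil\log_2K\rceil+1$. Using $MK$ episodes, one can return a mixture policy $\hat\pi$ such that, with probability at least $1-M\delta$, for all $\pi$,
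$$J(\pi)-J(\hat\pi)\le\inf_{\lambda>0}\Big\{\Phi_\pi(\lambda)+\frac{2C_{\mathcal F}}{\lambda K}\Big\}+\frac{B_{\mathcal F}}K .$$

### 6.2 Pretraining and Discarding the Data

For $h=H,\dots,1$, fit $f_h^{\rm off}$ to $(R+V_{{\rm ref},h+1}(s'))/(4H)$ on the offline samples. Get $\bar D_h^{\rm off}$ for $\mathcal D_h$, and set
$$Q_{{\rm ref},h}=\big[4H(f_h^{\rm off}-\alpha\bar D_h^{\rm off}-\kappa)\big]_0^{H-h+1}.$$
Then delete the data. Storing $Q_{\rm ref}$ takes $O(H\log(\mathcal N_{\mathcal F}\mathcal N_{\mathcal B}))$ bits.

**Theorem 6.4 (A value function suffices).** Suppose Assumptions 3.2 and 6.1 hold. With probability at least $1-2\delta$, Algorithm 1 with this reference satisfies, for all $\pi$,
$$\mathrm{Regret}_\pi(K)\le\widetilde O\Big(K\Upsilon_\pi(\lambda)+\frac{H^3d_{\mathcal F}\ell}{\lambda}+B_{\mathcal F}\Big).$$
On $\Upsilon$-covered linear MDPs, choosing $\lambda$ from $\Upsilon$ gives
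$$\mathbb E\,\mathrm{Regret}(K)=\widetilde O\big(\mathcal R(\Upsilon)+H^4d^5\big).$$

Combined with Theorem 4.2 and Remark 4.4, this shows that keeping $Q_{\rm ref}$ and keeping the dataset give the same minimax rate for every profile.

**Remark 6.5 (Partial concentrability).** Suppose $\mathcal D_h$ consists of $N$ independent draws from $\mu_h$. Suppose the occupancy of $\pi$ is at most $C_\star\mu_h$ on a set $\mathcal G_h$, and that $\sum_h\Pr_\pi(z_h\notin\mathcal G_h)\le\sigma$. Up to the normalization of $\sigma$, this is the condition of Li et al. (2023).

Uncertainty decreases with each sample, so $\mathbb E\,\mathbb E_{\mu_h}D_h^2(\cdot;\mathcal D_h)\le d_{\mathcal F}/N$. By Cauchy–Schwarz, $\Upsilon_\pi(\lambda)\le\sigma\lambda+\epsilon_{\rm off}$ with $\mathbb E\,\epsilon_{\rm off}\le H^2\sqrt{C_\star d_{\mathcal F}\ell/N}$. Corollary 6.3 and (2) then give error $\epsilon+\widetilde O(\epsilon_{\rm off})$ after
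$$\widetilde O\big(\sigma H^3d_{\mathcal F}\ell/\epsilon^2+B_{\mathcal F}/\epsilon\big)$$
online episodes. The procedure does not use $\sigma$, $C_\star$ or $\mathcal G_h$.

## 7 Conclusion

Under partial single-policy coverage in linear MDPs, one pessimistic $Q$-function preserves the minimax benefit of the offline data, and a deterministic policy does not. The function records the cost of each deviation from the pretrained policy, which lets the learner weigh that cost against gains discovered online. Its quality for this purpose is measured by its clipped Bellman residual.

## A Proofs of the Upper Bounds

### A.1 Notation

Unless stated otherwise, we use the units of Algorithm 1. Thus $V_{\rm ref}$ and the total reward lie in $[0,\frac14]$, $|b_h|\le1$, and $\lambda\le1/(\gamma H)\le1/(4H)$. We abbreviate $\Psi=\Psi(\lambda)$.

Let $\tilde b_h=S_\lambda(b_h)$, and let $J^\circ$ denote the value under the rewards $r_h-[b_h]_{-\lambda}^\lambda$. By (1),
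$$J^\circ(\pi)=V_{{\rm ref},1}(s_1)+\mathbb E_\pi\sum_h(\tilde b_h-g_h).$$
Define $U^\circ_{H+1}=0$ and
$$A_h^\circ=-g_h+\tilde b_h+P_hU_{h+1}^\circ,\qquad U_h^\circ=\max_aA_h^\circ .$$
Then $V_{\rm ref}+A^\circ$ is the optimal $Q$-function for $J^\circ$. It lies in $[-\frac14,\frac12]$, so $A^\circ$ and $U^\circ$ lie in $[-\frac12,\frac12]$.

For the functions of a given epoch, set
$$w_h=S_\lambda(\hat b_h+\Gamma_h^0)-S_\lambda(\hat b_h-\Gamma_h^0),\qquad e_h=w_h+4\Gamma_h,\qquad G_h=P_h(\hat U_{h+1}-\check U_{h+1}).$$
Let $\mathbb E_k$ denote expectation over episode $k$ given the past. Define
$$E_k=\mathbb E_k\sum_he_h(z_h),\qquad T_k=\mathbb E_k\sum_h\min\{|b_h(z_h)|,\lambda\},\qquad \hat J_k=V_{{\rm ref},1}(s_1)+\hat U_1(s_1).$$

### A.2 Proof Sketch of Theorem 6.2

The regret in the tolled MDP is at most $\sum_kE_k$. Apart from squared bonuses, the residual estimate contributes only where a toll of order $\lambda$ is charged. The tolls also bound the total variance of $U^\circ$, and hence the error of the second regression. It follows that $\sum_kE_k$ is essentially at most the learner's own tolls plus $C_0/\lambda$. On returning to the true MDP, the positive tolls paid by the learner cancel.

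### A.3 Supporting Lemmas

**Lemma A.1 (Epochs).** On every history, $x_h\le2$ and $\sum_kx_h(z_h^k)\le16d_{\mathcal F}$. There are at most $17Hd_{\mathcal F}$ epochs.

**Lemma A.2 (Optimism and pessimism).** On an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold pointwise in every epoch and stage.

1. $|\hat b_h-b_h|\le\Gamma_h^0$. The fits $\hat f_h,\check f_h,\tilde f_h$ are within $\Gamma_h$ of $P_h\hat U_{h+1},P_h\check U_{h+1},P_h(\hat U_{h+1}^2)$, respectively.
2. $\check A_h\le A_h^\circ\le\hat A_h$. In particular, the clipping in step 4 is inactive.
3. $\max\{\mathbb V_hU_{h+1}^\circ,\gamma G_h\}\le v_h\le\mathbb V_hU_{h+1}^\circ+\frac32\gamma(G_h+e_h)$.

**Lemma A.3 (Telescoping).** On $\mathcal E$, for every $k$,
$$\max_\pi J^\circ(\pi)\le\hat J_k\le J^\circ(\pi^k)+E_k,\qquad \lambda\,\mathbb E_k\sum_hv_h(z_h)\le2T_k+\Psi+2E_k .$$

**Lemma A.4 (One-step error).** On $\mathcal E$,
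$$e_h\le\tfrac18\min\{|b_h|,\lambda\}+\tfrac18\lambda v_h+\frac{48\alpha^2x_h+52/K}{\lambda}.$$

### A.4 Detailed Proof

*Proof of Theorem 6.2.* By Lemmas A.1 and C.2, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_k\sum_hx_h(z_h)\le X:=32Hd_{\mathcal F}+4H\log(2/\delta).$$
Intersect this event with $\mathcal E$. Write $E=\sum_kE_k$ and $T=\sum_kT_k$. Summing Lemma A.4 and applying Lemma A.3 gives
$$E\le\frac T8+\frac{2T+K\Psi+2E}8+\frac{48\alpha^2X+52H}{\lambda}.$$
Rearranging yields $E\le T+K\Psi+C_0/\lambda$.

Since $[b]_{-\lambda}^\lambda=\min\{|b|,\lambda\}-2\min\{b^-,\lambda\}$, we have $J(\pi^k)\ge J^\circ(\pi^k)+T_k-2\Psi$. Lemma A.3 therefore gives
$$\sum_kJ(\pi^k)\ge\sum_k\hat J_k-E+T-2K\Psi\ge\sum_k\hat J_k-3K\Psi-\frac{C_0}\lambda.\tag{A.1}$$
For every $\pi$ and $k$, it also gives
$$\hat J_k\ge J^\circ(\pi)\ge J(\pi)-\Phi_\pi(\lambda).\tag{A.2}$$

Combine (A.1) and (A.2), and multiply by $4H$. In the original units, the algorithm uses the threshold $\lambda'=\min\{\lambda,4/\gamma\}$. The last term becomes $C_{\mathcal F}/\lambda'\le C_{\mathcal F}/\lambda+B_{\mathcal F}$. The result follows because $\Phi_\pi$ and $\Psi$ are nondecreasing. ∎

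*Proof of Corollary 6.3.* We use the original units. Run Algorithm 1 for $K$ episodes with each threshold $\lambda_i=2^{-i}\cdot4/\gamma$, for $0\le i<M$. Give run $i$ the score
$$\frac1K\sum_k\hat J_k-\frac{C_{\mathcal F}}{\lambda_iK},$$
and return the uniform mixture of the policies from the highest-scoring run.

Since $\Psi=0$, (A.1) shows that each mixture has value at least its score. By (A.2), score $i$ is at least $J(\pi)-\Phi_\pi(\lambda_i)-C_{\mathcal F}/(\lambda_iK)$. For $\lambda\ge4/\gamma$, take $i=0$. For $1/K\le\lambda<4/\gamma$, take $\lambda_i\in[\lambda/2,\lambda]$. For $\lambda<1/K$, the claimed bound exceeds $H$. ∎

*Proof of Theorem 6.4.* We use the original units. The function $V_{{\rm ref},h+1}$ is independent of the stage-$h$ responses. By Lemma C.3 and a union bound over stages, with probability at least $1-\delta$,
$$|4Hf_h^{\rm off}-r_h-P_hV_{{\rm ref},h+1}|\le4H(\alpha\bar D_h^{\rm off}+\kappa).$$
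The true backup lies in $[0,H-h+1]$, so clipping moves the estimate toward it without crossing it. Hence
$$0\le b_h\le16H\alpha D_h(\cdot;\mathcal D_h)+8H\kappa=\widetilde O(1)\,u_h+8H\kappa.\tag{2}$$
It follows that $\Psi=0$ and $K\Phi_\pi(\lambda)\le\widetilde O(K\Upsilon_\pi(\lambda))+2H^2$. Theorem 6.2, applied conditionally on the data, proves the first claim.

For the second claim, take $\delta=1/(2K)$ and choose $\lambda$ to attain $\mathcal R(\Upsilon)$ within a factor of two. If $\lambda\ge1/K$, apply Definition 4.1 and Remark 3.3. Otherwise $2\mathcal R(\Upsilon)\ge HK$, and the claim is immediate. ∎

### A.5 Detailed Proof of Supporting Lemmas

*Proof of Lemma A.1.* Both oracle outputs are at most one, and $v_h\ge\max\{\gamma\bar D_h,1/K\}$. Thus each summand of $x_h$ is at most one.

Consider either of the two lists at stage $h$. Let $\mathcal Z$ be the list at the start of the epoch, and let $\mathcal Z'$ be the list before the current episode. By the stopping rule, the added entries satisfy $\sum_iD_h^2(z_i;\mathcal Z)/v_i<1$. Therefore, for all $f,f'\in\mathcal F_h$,
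$$16+\|f-f'\|_{\mathcal Z'}^2\le2\big(16+\|f-f'\|_{\mathcal Z}^2\big).$$
The corresponding oracle output thus satisfies
$$D_h^2(\cdot;\mathcal Z')\le\bar D^2\le4D_h^2(\cdot;\mathcal Z)\le8D_h^2(\cdot;\mathcal Z').$$
The first inequality shows that the minimum in Definition 3.1 is inactive. The others show that each list contributes at most $8d_{\mathcal F}$ to $\sum_kx_h(z_h^k)$.

Every completed epoch contributes at least one to $\sum_{k,h}x_h(z_h^k)$. There are therefore at most $16Hd_{\mathcal F}+1$ epochs. ∎

*Proof of Lemma A.2.* The target of $f_h^0$ is fixed. Lemma C.3 proves the claim about $\hat b_h$, with total failure probability at most $\delta/40$.

**Concentration.** Each of $\hat U_{h+1}$ and $\check U_{h+1}$ is determined by two cover elements and two bonus functions per epoch. By Lemma A.1, both belong to a fixed family $\mathcal V_{h+1}$ of $[-\frac12,\frac12]$-valued functions with
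$$|\mathcal V_{h+1}|\le2(\mathcal N_{\mathcal F}\mathcal N_{\mathcal B})^{34Hd_{\mathcal F}}\le e^{\gamma-\iota}.$$

Fix $h$, write $U^\circ=U^\circ_{h+1}$, and index the stage-$h$ samples as $(z_i,v_i,s_i')$. Fix a function $V\in\mathcal V_{h+1}$, a difference $\Delta$ of two cover elements, and a power of two $M\in[4,10K]$. Also fix $\psi(t)\in\{t,t^2\}$. Both maps are 1-Lipschitz on $[-\frac12,\frac12]$.

Let $\xi_i$ and $\xi_i'$ be the conditionally centered values of $\psi(U^\circ)$ and $\psi(V)-\psi(U^\circ)$ at $s_i'$. Let $I_i$ indicate that
$$16+\sum_{j\le i}\frac{\Delta(z_j)^2}{v_j}\le M^2,\qquad \mathbb V_hU^\circ(z_i)\le v_i,\qquad \gamma P_h|V-U^\circ|(z_i)\le v_i .$$
This indicator is determined before $s_i'$ is drawn. When $I_i=1$, the definition of uncertainty gives $|\Delta(z_i)|\le M\bar D_h(z_i)\le Mv_i/\gamma$, where $\bar D_h$ is the output in force at sample $i$.

The martingale differences $I_i\Delta(z_i)\xi_i/v_i$ are thus bounded by $M/\gamma$, with total conditional variance at most $M^2$. The differences $I_i\Delta(z_i)\xi_i'/v_i$ are bounded by $2M/\gamma$, with total conditional variance at most $M^2/\gamma$.

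For the first sequence, we omit the third condition from $I_i$. Its bounds are unchanged, and it no longer depends on $V$. Apply Lemma C.1 with exponent $\iota$ to the first sequence and exponent $\gamma$ to the second. A union bound over all the fixed choices costs at most $\delta/5$ for each sequence. Outside these failures, on any prefix where all the $I_i$ equal one,
$$\sum_i\frac{\Delta(z_i)(\xi_i+\xi_i')}{v_i}\le M(\sqrt{2\iota}+1)+M(\sqrt2+\tfrac43)\le6M\sqrt\iota.\tag{A.3}$$
Let $\mathcal E$ be the event that none of the listed failures occurs.

**Induction.** We proceed forward over epochs and backward over stages. Consider a weighted regression with target $\psi(V)$, where $V$ is the current $\hat U_{h+1}$ or $\check U_{h+1}$.

By monotonicity and the induction hypothesis, $V$ and $U^\circ$ lie between the lower and upper estimates of every earlier epoch. Claim 3 for those epochs then verifies the last two conditions of $I_i$ for every stored sample.

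Let $\Delta$ be the fit minus a cover element within $\kappa$ of $P_h\psi(V)$. Put $\varrho^2=16+\|\Delta\|_{\mathcal Z}^2$, so that $4\le\varrho\le5K$. Choose a power of two $M\in[\varrho,2\varrho)$. Inequalities (C.1) and (A.3) give $\varrho^2\le17+24\varrho\sqrt\iota$, and hence $\varrho\le\alpha$. The fit is therefore within $\alpha\bar D_h+\kappa\le\Gamma_h$ of $P_h\psi(V)$. This proves claim 1.

Since $S_\lambda$ is nondecreasing, the new upper candidate in step 3 is at least $-g_h+\tilde b_h+P_h\hat U_{h+1}\ge A_h^\circ$. Likewise, the new lower candidate is at most $A_h^\circ$. The previous estimates, including the initial values $\pm\frac12$, also enclose $A_h^\circ$. This proves claim 2.

The variances of two $[-\frac12,\frac12]$-valued random variables differ by at most twice their mean absolute difference. Together with claim 1, this gives
$$\big|(\tilde f_h-\hat f_h^2)^+-\mathbb V_hU^\circ\big|\le3\Gamma_h+2G_h,$$
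$$G_h+\Gamma_h\le(\hat f_h-\check f_h)^++3\Gamma_h\le G_h+5\Gamma_h .$$
Claim 3 follows from $\gamma\ge4$ and $e_h\ge4\Gamma_h$. ∎

*Proof of Lemma A.3.* Lemma A.2 gives $\hat J_k\ge\max_\pi J^\circ(\pi)$. Together with step 3, it also gives
$$\hat A_h\le-g_h+\tilde b_h+P_h\hat U_{h+1}+e_h,\qquad \hat A_h-\check A_h\le e_h+G_h .$$
Telescoping the first inequality along the greedy policy yields $\hat J_k\le J^\circ(\pi^k)+E_k$.

At the greedy action, $\hat U_h-\check U_h\le\hat A_h-\check A_h$. The second inequality therefore gives $\mathbb E_kG_h\le\mathbb E_k\sum_{j>h}e_j$. Hence
$$\mathbb E_k\sum_h(G_h+e_h)\le HE_k.\tag{A.4}$$

To bound the variance, let $\tau_h=U_h^\circ(s_h)-P_hU_{h+1}^\circ(z_h)$. Then $\mathbb E_k\sum_h\tau_h=U_1^\circ(s_1)$. Since $|U^\circ|\le\frac12$ and $U^\circ_{H+1}=0$,
$$\mathbb E_k\sum_h\mathbb V_hU_{h+1}^\circ\le\mathbb E_k\sum_h\big[(U_h^\circ)^2-(P_hU_{h+1}^\circ)^2\big]\le\mathbb E_k\sum_h|\tau_h|=2\,\mathbb E_k\sum_h\tau_h^+-U_1^\circ(s_1).$$

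Now $\tau_h=(U_h^\circ-A_h^\circ)-g_h+\tilde b_h$ and $g_h\ge0$, so $\tau_h^+\le(U_h^\circ-A_h^\circ)+|\tilde b_h|$. The expected sum of $U_h^\circ-A_h^\circ$ equals $\max_\pi J^\circ(\pi)-J^\circ(\pi^k)$, which is at most $E_k$. Since $g_h=0$ along $\pi_{\rm ref}$, we also have $-U_1^\circ(s_1)\le\mathbb E_{\pi_{\rm ref}}\sum_h\tilde b_h^-$.

Finally, $\lambda|\tilde b_h|\le\min\{|b_h|,\lambda\}$ and $\lambda\tilde b_h^-\le\min\{b_h^-,\lambda\}$. We obtain
$$\lambda\,\mathbb E_k\sum_h\mathbb V_hU_{h+1}^\circ\le2\lambda E_k+2T_k+\Psi .$$
Combine this with (A.4), claim 3 of Lemma A.2, and $\lambda(2+\frac32\gamma H)\le2$. ∎

*Proof of Lemma A.4.* The map $S_\lambda$ is 1-Lipschitz and vanishes on $[-\lambda,\lambda]$. Thus $w_h\le2\Gamma_h^0$, and $w_h=0$ whenever $|b_h|+2\Gamma_h^0\le\lambda$. Otherwise, one of two cases holds.

- If $\Gamma_h^0>\lambda/4$, then $w_h\le8(\Gamma_h^0)^2/\lambda$.
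- If $|b_h|>\lambda/2$, then $w_h\le\lambda/16+16(\Gamma_h^0)^2/\lambda$.

In all cases, $w_h\le\frac18\min\{|b_h|,\lambda\}+24(\Gamma_h^0)^2/\lambda$. Also,
$$4\alpha\bar D_h\le\frac{\lambda v_h}8+\frac{32\alpha^2\bar D_h^2}{\lambda v_h}.$$
Add these bounds, and use $(\Gamma_h^0)^2\le2\alpha^2(\bar D_h^0)^2+2/K^2$ and $\lambda\le1$. ∎

## B Proofs of the Lower Bounds

### B.1 Construction

We build on the hypercube instances used for linear bandits and MDPs (Dani et al., 2008; Zhou et al., 2021). Let $m=d-6\ge d/2$ and $L=\lfloor H/3\rfloor\ge H/4$. The actions are $\{\pm1\}^m$. The states are $x,y,y_+,y_-$ and two absorbing states, *good* and *bad*. Actions matter only at $y$.

The parameters are $p\in(0,1]$, $\eta\in[0,\frac12]$, $\Delta>0$ and an integer $q\ge2$. Take a grid of $q$ points centered at zero, with spacing $2\Delta$. Draw the entries of $\theta\in\mathbb R^{L\times m}$ independently and uniformly from this grid. Independently, draw $\omega$ uniformly from its $q-1$ midpoints.

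Each episode starts at $x$. At stage $j\le L$, it moves from $x$ to $y$ with probability $p/(L-(j-1)p)$. In all other cases, $x$ leads to itself. Thus $y$ is visited at stage $j+1$ with probability $p/L$, for each $j\le L$.

Write $\bar a=m^{-1}\sum_ia_i$. The transitions from $y$ at stage $j+1$ are
$$\Pr(\text{good})=\frac{1-\eta}2+\langle\theta_j,a\rangle,\qquad \Pr(\text{bad})=\frac{1-\eta}2-\langle\theta_j,a\rangle,\qquad \Pr(y_\pm)=\frac{\eta(1\pm\bar a)}2 .$$
At stages where $y$ is unreachable, use $\theta_j=0$. From $y_\pm$, the next state is good with probability $\frac12\mp m\omega/\eta$ and bad otherwise. When $\eta=0$, use probability $\frac12$.

The only reward is $1$ in the good state at stages $h\ge L+3$, for a total of at least $H/3$. Action $a$ reaches the good state with overall probability
$$\tfrac12+\sum_i(\theta_{j,i}-\omega)a_i .$$
The optimal signs are therefore $Z_{j,i}=\mathrm{sign}(\theta_{j,i}-\omega)$. Each wrong sign lowers this probability by at least $2\Delta$.

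**Linearity.** Give each of the five states other than $y$ its own unit feature, and use $\phi(y,a)=(1,a)/\sqrt{m+1}$ on the remaining coordinates. For $|V|\le1$, the function $P_hV(y,\cdot)$ is affine and bounded by one on the cube. Its affine coefficients thus have $\ell_1$-norm at most one. The full parameter vector has squared norm at most $(m+1)+5=d$.

**Offline design.** Repeating a state other than $y$ at least $n$ times gives $D_h^2\le1/n$ there. At $y$, we repeat the rows of a Sylvester–Hadamard matrix of order $m'\in[m+1,2m+2)$, restricted to its first $m+1$ columns. With $n$ samples, where $m'$ divides $n$, the vectors $(1,a)$ have Gram matrix $nI$. Hence $D_h^2\le(m+1)/n$. In either case,
$$u_h\le Hd/\sqrt n.\tag{B.1}$$
To *saturate* a state is to give it between $4H^4d^2K^4$ and $8H^4d^2K^4$ such samples per stage. The saturated states together contribute at most $1/(2K^2)$ to any coverage profile.

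### B.2 Supporting Lemma

We write $\mathrm{Ent}$ for entropy in nats. The information bound below is the standard variational bound for Bayesian mixtures; see Kakade and Ng (2004).

**Lemma B.1.** Let $\chi\in(0,\frac15]$. Suppose the learner is given $\omega$ and side information $S$, which includes its random seed, and that $\mathrm{Ent}(Z\mid S,\omega)\ge3\chi Lm$. Suppose that, for every $\theta$, it then observes at most $\bar n$ transitions from $y$ in expectation. If
$$\bar n\ge43Lm^2,\qquad q\Delta\le\chi\varsigma,\qquad\text{where }\varsigma=\sqrt{\chi L/(6\bar n)},$$
then $\mathbb E\,\mathrm{Regret}(K)\ge\chi^2Hpm\Delta K/6$.

*Proof.* Condition on $(S,\omega)$, and let $\mathbb P_\theta$ be the law of all remaining observations $Y$. Since $m(\varsigma+q\Delta)\le\frac18$, every parameter in the cube $[-\varsigma-q\Delta,\varsigma+q\Delta]^{L\times m}$ defines valid transitions from $y$. Both the good and the bad transition have probability at least $\frac18$.

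Let $\mathbb M$ be the uniform mixture of the laws over this cube. Let $\nu$ be uniform on $[-\varsigma,\varsigma]^{L\times m}$. For each grid parameter $\theta$,
$$\mathbb M\ge(1+q\Delta/\varsigma)^{-Lm}\,\mathbb E_\nu\mathbb P_{\theta+\nu}.$$
By convexity of relative entropy,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb M)\le\chi Lm+\mathbb E_\nu\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+\nu}).$$

Only transitions from $y$ contribute to the last divergence. Each contributes at most $16\langle\nu_j,a\rangle^2$, by the chi-squared bound on relative entropy. The chain rule takes expectations under $\mathbb P_\theta$, where the actions do not depend on $\nu$. The last term is therefore at most $6\bar nm\varsigma^2=\chi Lm$.

It follows that $I(\theta;Y\mid S,\omega)\le2\chi Lm$, and so $\mathrm{Ent}(Z\mid S,\omega,Y)\ge\chi Lm$.

An episode reveals nothing about $\theta$ before it reaches $y$. For each $j$, the action that the learner would take there in episode $k$ is thus a function of $(S,\omega,Y)$. Let $\epsilon_k$ be the probability of a wrong sign, averaged over the $Lm$ coordinates.

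The binary entropy of $\epsilon$ is concave and at most $2\sqrt\epsilon$. Subadditivity and Fano's inequality therefore give $\chi\le2\sqrt{\epsilon_k}$. The expected regret of episode $k$ is at least
$$\frac H3\cdot\frac pL\cdot2\Delta\cdot Lm\epsilon_k\ge\frac{\chi^2Hpm\Delta}6 .\qquad∎$$

### B.3 Detailed Proof

*Proof of Theorem 4.2.* Write $C=H^3d^2$. Profiles are continuous, so some $t_0$ solves $K\Upsilon(t_0)=C/t_0$. Then $\mathcal R(\Upsilon)\le2C/t_0$. Set
$$t=\max\{t_0,\sqrt{C/K}\},\qquad p=\frac C{2Kt^2}\le\frac12 .$$
We have $C/t\ge\frac12\min\{\mathcal R(\Upsilon),\sqrt{CK}\}\ge H^2d^2$. Hence $1/K\le t\le H$ and $p\ge1/K$.

Moreover, $\Upsilon(t)\ge C/(Kt)=2pt$. The two monotonicity properties of a profile give $\Upsilon(\lambda)\ge2p\min\{t,\lambda\}$ for all $\lambda$.

Take $q=2$ and $\eta=0$, so that $\omega=0$. Saturate every state except $y$. At each stage where $y$ is reachable, give it $n$ samples, where $n$ is the least multiple of $m'$ that is at least $H^2d^2/t^2$. Then $n\le3H^2d^2/t^2$. By (B.1), for every policy and every $\lambda\ge1/K$,
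$$\Upsilon_\pi(\lambda)\le p\min\{t,\lambda\}+\frac1{2K^2}\le\Upsilon(\lambda).$$

The offline and online data together contain $Ln+pK\le5LH^2d^2/t^2$ transitions from $y$ in expectation. Apply Lemma B.1 with $S$ equal to the random seed, $\chi=\frac15$, $\bar n=43LH^2d^2/t^2$ and $\Delta=\chi\varsigma/2$. The entropy condition holds because $\mathrm{Ent}(Z)=Lm\log2$. Since $\Delta=\Theta(t/(Hd))$, the regret averaged over the family is $\Omega(pKt)=\Omega(C/t)$. ∎

*Proof of Theorem 4.3.* Take $p=1$, $\eta=\sigma/2$ and $q=2^{\lceil8c_0\rceil+1}$. Saturate every state except $y_\pm$, which receive no samples. For $\lambda\ge1/K$, every policy has
$$\Upsilon_\pi(\lambda)\le\frac{\sigma\lambda}2+\frac1{2K^2}\le\sigma\lambda .$$

Let $S$ consist of the summary and all random seeds. The dataset carries no information about $\omega$, so $\omega$ is independent of $(\theta,S)$. The summary has at most $c_0Hd\le8c_0Lm$ bits, which gives $\mathrm{Ent}(\theta\mid S)\ge Lm\log2$.

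The sign arrays for all $q-1$ possible values of $\omega$ together determine $\theta$. By subadditivity,
$$\mathrm{Ent}(Z\mid S,\omega)\ge\frac{\mathrm{Ent}(\theta\mid S)}{q-1}\ge\frac{Lm\log2}{q-1}.$$

Revealing $\omega$ to the online learner can only help it. Apply Lemma B.1 with
$$\chi=\frac1{5q},\qquad \bar n=\max\{K,43Lm^2\},\qquad \Delta=\min\Big\{\frac{\chi\varsigma}q,\frac\sigma{4mq}\Big\}.$$
The second bound on $\Delta$ makes the transitions from $y_\pm$ valid. Up to a factor depending only on $q$, the regret averaged over the family is at least
$$\min\{Hm\sqrt{LK},\,HK,\,\sigma HK\}=\Omega\big(\min\{\sqrt{H^3d^2K},\sigma HK\}\big).$$
Finally, a deterministic policy on this family is specified by $6Hm\le c_0Hd$ bits. ∎

**Remark B.2.** In the family used for Theorem 4.2, $V^\star$ does not depend on $\theta$. The reference $Q_{{\rm ref},h}(s,a)=V_h^\star(s)$ therefore reveals nothing. Its residual is nonpositive, vanishes outside $y$, and has magnitude at most $2Hm\Delta\le t$. Thus $\Phi_\pi=0$ and $\Psi\le\Upsilon$. The same lower bound shows that the dependence on $\Psi$ in Theorem 6.2 is necessary.

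## C Technical Lemmas

**Lemma C.1 (Freedman, 1975).** Consider martingale differences bounded by $B$ in absolute value, whose conditional variances sum to at most $V$. With probability at least $1-e^{-t}$, every partial sum is at most $\sqrt{2Vt}+\frac23Bt$.

**Lemma C.2 (Li and Zhang, 2026, Appendix E).** Let $X_1,\dots,X_K\in[0,B]$ be adapted. With probability at least $1-\delta$,
$$\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2B\log(1/\delta).$$

**Lemma C.3 (Least squares).** Let the responses be $f^\star(z_i)+\xi_i$, where $f^\star\in\mathcal F_h$. Let $f$ be the weighted least-squares fit over the cover. Let $f_\kappa$ be a cover element within $\kappa$ of $f^\star$, and set $\Delta=f-f_\kappa$. Then
$$\|\Delta\|_{\mathcal Z}^2\le2\sum_i\frac{\Delta(z_i)\xi_i}{v_i}+1.\tag{C.1}$$
Suppose also that the list is unweighted and that, given the past and $z_i$, each $\xi_i\in[-1,1]$ has mean zero. Then, with probability at least $1-\mathcal N_{\mathcal F}^2e^{-\iota}$, the fit on every prefix $\mathcal Z$ satisfies $|f-f^\star|\le\alpha D_h(\cdot;\mathcal Z)+\kappa$.

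*Proof.* Comparing the losses of $f$ and $f_\kappa$ gives
$$\|\Delta\|_{\mathcal Z}^2\le2\sum_i\frac{\Delta(z_i)\big(\xi_i+f^\star(z_i)-f_\kappa(z_i)\big)}{v_i}.$$
The rounding terms total at most $4\kappa K(K+N)=1$, which proves (C.1).

In the unweighted case, fix a difference $\Delta$ of cover elements. By Hoeffding's lemma, $\exp\big(\frac12\sum_i\Delta(z_i)\xi_i-\frac18\|\Delta\|_{\mathcal Z}^2\big)$ is a supermartingale. Ville's inequality and a union bound give
$$\sum_i\Delta(z_i)\xi_i\le\tfrac14\|\Delta\|_{\mathcal Z}^2+2\iota$$
for all such $\Delta$ and all prefixes. With (C.1), this yields $16+\|\Delta\|_{\mathcal Z}^2\le18+8\iota\le\alpha^2$. The claim follows from the definition of $D_h$. ∎

## D Limitations

The equivalence between keeping the data and keeping $Q_{\rm ref}$ is minimax over each coverage profile. On a particular instance, retained data may help further, for example when the uncovered region has low dimension. Tightness is proved for linear MDPs, and the additive term $H^4d^5$ is not optimized.

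The optimal regret requires choosing $\lambda$ from the profile, although Corollary 6.3 does not. The algorithm regresses over finite covers and uses a bonus oracle, so we make no running-time claim.

Theorem 4.3 does not cover stochastic policies stored at high precision, since their probabilities can encode values. Finally, sparse value errors need not produce sparse Bellman residuals, so Theorem 6.2 does not contain the upper bound of Li and Zhang (2026) as a special case.
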